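# Generalized mixed variational inequalities with unbounded values in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existence theorem of Wang and Chen for $f$-quasimonotone generalized mixed variational inequalities allows unbounded values, provided that the mapping locally contains a suitable compact-valued one. We determine when this proviso can be removed. Our mappings have closed convex values and are defined on a bounded closed convex set $K$, with more than one point, in a reflexive Banach space $B$. For $f$-upper sign-continuous $f$-quasimonotone mappings we find a necessary and sufficient condition on the lower semicontinuous convex function $f$. For Lipschitz convex $f$ the answers are geometric. All upper semicontinuous $f$-quasimonotone problems are solvable if and only if $K$ is a polytope and $f$ is piecewise affine on its boundary in $B$. All upper semicontinuous monotone problems are solvable if and only if $K$ is a polytope or has affine hull $B$. For Lipschitz $f$ we also settle the upper hemicontinuous case.

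**Keywords:** Generalized mixed variational inequality, $f$-quasimonotonicity, unbounded values, polytope, maximal monotonicity.

**2020 MSC:** 49J40, 47H04, 47H05, 52A07.

## 1. Introduction

In what follows, $B$ is a real reflexive Banach space with dual $B^*$, and we write $\langle a,y\rangle$ or $a(y)$ for the pairing. The set $K\subset B$ is bounded, closed and convex, and has more than one point. The function $f:K\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. **Every mapping $F:K\to2^{B^*}$ has nonempty closed convex values, which may be unbounded.** The generalized mixed variational inequality (GMVI) asks for $x\in K$ with $f(x)<+\infty$ and $x^*\in F(x)$ such that
$$\Phi(x,x^*;y):=\langle x^*,y-x\rangle+f(y)-f(x)\ge0\qquad\text{for all }y\in K.\tag{1.1}$$
For $f=0$ this is the generalized variational inequality $0\in F(x)+N_K(x)$, where $N_K$ is the normal cone.

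The existence theory for these problems relies on compact values. Shih and Tan [12] treated monotone mappings with weakly compact values, and Yao [14] treated pseudomonotone ones. Aussel and Hadjisavvas [2] passed to quasimonotone mappings. They required only that, near each point, $F$ contain an upper sign-continuous mapping with nonempty weak\* compact convex values. Wang and Chen [13, Theorem 3.2] extended this to GMVI (1.1) for $f$-quasimonotone mappings, and emphasized that $F$ need not have bounded values. Their minimax argument, however, is applied to the compact-valued submapping.

This raises the question of how far compactness can really be dispensed with. For which $K$ and $f$ is it enough that $F$ itself have one of the continuity properties considered in [13]?

Theorem 3.3 answers this for $f$-upper sign-continuous $f$-quasimonotone mappings and arbitrary $f$. For Lipschitz $f$, Theorems 3.9 and 3.10 give the table below. Each entry is necessary and sufficient for GMVI (1.1) to be solvable for every mapping of the given class. Condition (P) says that $K$ is a polytope and $f$ is piecewise affine on the boundary of $K$ in $B$. The affine hull $\operatorname{aff}K$ is taken without closure.

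| | $f$-quasimonotone | monotone |
|---|---|---|
| $f$-upper sign-continuous | $\dim B=1$ | $\operatorname{aff}K=B$ |
| upper hemicontinuous | (P), and either $\dim K=1$ or $\dim B=2$ | $\operatorname{aff}K=B$ or $\dim K=1$ |
| upper semicontinuous | (P) | $\operatorname{aff}K=B$ or $K$ is a polytope |

Under (P), upper semicontinuous problems are solvable with no monotonicity at all. So for Lipschitz $f$ and upper semicontinuous mappings, $f$-quasimonotonicity guarantees a solution only where it is not needed. Monotonicity does much more, but it too fails on a flat disc in $\mathbb R^3$ and on every infinite-dimensional compact convex set. We know of no earlier characterization of this kind.

Section 2 collects definitions and known results. Section 3 contains the existence theorems and the counterexamples.

## 2. Preliminaries

Put $D=\{x\in K:f(x)<+\infty\}$. The subdifferential $\partial f(x)$ and the directional derivative $f'(x;\cdot)$ refer to $f$ extended by $+\infty$ outside $K$. We write $\operatorname{cone}S=\mathbb R_+S$ and $\sigma_A(d)=\sup_{a\in A}\langle a,d\rangle$. The following definitions involve only the values of $F$ on $D$.

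**Definition 2.1.** The mapping $F$ is called monotone, $f$-pseudomonotone or $f$-quasimonotone if, respectively, (i), (ii) or (iii) holds for all $x,y\in D$, $x^*\in F(x)$ and $y^*\in F(y)$:

(i) $\langle y^*-x^*,y-x\rangle\ge0$;

(ii) $\Phi(x,x^*;y)\ge0\Rightarrow\Phi(y,y^*;x)\le0$;

(iii) $\Phi(x,x^*;y)>0\Rightarrow\Phi(y,y^*;x)\le0$.

**Definition 2.2.** Write $x_t=x+t(y-x)$. The mapping $F$ is called

(i) upper semicontinuous if, for every $x\in D$ and every weakly open $U\supset F(x)$, we have $F(y)\subset U$ for all $y\in D$ near $x$ in norm;

(ii) upper hemicontinuous if its restriction to every segment in $D$ is upper semicontinuous;

(iii) $f$-upper sign-continuous if $\sup_{a\in F(x)}\Phi(x,a;y)\ge0$ whenever $x,y\in D$ satisfy
$$\Phi(x_t,a;x)\le0\qquad\text{for all }t\in(0,1),\ a\in F(x_t).\tag{2.1}$$

**Remark 2.3.** In both definitions (i) ⇒ (ii) ⇒ (iii). More precisely, if $F|_{[x,y]}$ is upper semicontinuous at $x$ and (2.1) holds, then $\Phi(x,a;y)\ge0$ for some $a\in F(x)$ (cf. [13, Remark 2.3]). Otherwise, for small $t$, every $a\in F(x_t)$ would satisfy $\Phi(x,a;y)<0$, and hence $-\Phi(x_t,a;x)\le t\Phi(x,a;y)<0$.

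**Definition 2.4.** A point $x\in D$ is a *local Minty point* if it has a convex neighborhood $U$ such that $\Phi(y,y^*;x)\le0$ for all $y\in U\cap D$ and $y^*\in F(y)$.

**Definition 2.5.** A *polytope* is the convex hull of a finite set. The pair $(K,f)$ satisfies **(P)** if $K$ is a polytope and its boundary $\operatorname{bd}K$ in $B$ is a finite union of polytopes on each of which $f$ is affine.

The *sides* of a polytope $K$ are its facets if $\operatorname{aff}K=B$. Otherwise its only side is $K$. In both cases $\operatorname{bd}K$ is the union of the sides. If a side $K_0$ contains $0$, there are $m\in B^*$ and $e\in B$ with
$$m\ge0\text{ on }K,\qquad K_0=K\cap\ker m,\qquad m(e)=1.\tag{2.2}$$

**Lemma 2.6** ([5]). *Let $M(y)$, $y\in D$, be weakly compact subsets of $B$ such that $\operatorname{conv}S\subset\bigcup_{y\in S}M(y)$ for every finite $S\subset D$. Then these sets have a common point.*

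**Lemma 2.7** ([6]). *If finitely many real convex functions on a convex set have a nonnegative pointwise maximum, then some convex combination of them is nonnegative.*

**Lemma 2.8** ([9]). *A finite-dimensional compact convex set $S$ is a polytope if $\operatorname{cone}(S-x)$ is closed for every $x\in S$.*

**Lemma 2.9** ([10]). *The unit ball of an infinite-dimensional reflexive Banach space has a section by a finite-dimensional subspace that is not a polytope.*

We also use two standard facts [15]. A proper lower semicontinuous convex function on a Banach space is continuous at the algebraic interior points of its domain. Moreover, $\partial(g_1+g_2)=\partial g_1+\partial g_2$ for proper convex $g_1,g_2$ if $g_1$ is finite and continuous at a point where $g_2$ is finite.

Our statements do not depend on the choice of an equivalent norm. We may therefore assume that the norm is strictly convex and Fréchet differentiable off $0$ [3]. Its derivative $j:B\setminus\{0\}\to B^*$ is then norm continuous.

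## 3. Main results

We first record what survives without compactness. Part (i) is the argument of [2, 13].

**Lemma 3.1.** (i) *Every $f$-quasimonotone mapping has a local Minty point.*

(ii) *If $x$ is a local Minty point of an $f$-upper sign-continuous mapping $F$, then*
$$\sup_{a\in F(x)}\Phi(x,a;y)\ge0\qquad(y\in D),\tag{3.1}$$
*and there are $a_n\in F(x)$ with*
$$\Phi(x,a_n;y)\ge-1/n\qquad(y\in D).\tag{3.2}$$

*Proof.* (i) For $y\in D$ let $M(y)=\{x\in K:\Phi(y,y^*;x)\le0\ \forall y^*\in F(y)\}$. This is a weakly compact subset of $D$. If Lemma 2.6 applies, we are done. Otherwise there are $y_i\in D$, $y_i^*\in F(y_i)$ and a convex combination $x=\sum t_iy_i$ with $\Phi(y_i,y_i^*;x)>0$ for all $i$. By lower semicontinuity, these inequalities persist when $x$ is replaced by a nearby $y\in D$. Then $\Phi(y,y^*;y_i)\le0$ for all $i$ and all $y^*\in F(y)$, and convexity gives $\Phi(y,y^*;x)\le0$.

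(ii) Sign-continuity gives (3.1) near $x$. It extends to $D$ because $\Phi(x,a;x_t)\le t\Phi(x,a;y)$. Hence the weakly compact sets $\{y\in K:\Phi(x,a;y)\le-1/n\}$, $a\in F(x)$, have empty intersection, and so do finitely many of them. Lemma 2.7 and the convexity of $F(x)$ yield $a_n$. □

A weak cluster point of $(a_n)$, if there is one, solves GMVI (1.1). The next lemma produces mappings for which one prescribed point is the only candidate for a solution.

**Lemma 3.2.** *Suppose $0\in D$ and $f(0)=0$. Let $h_s:B\to\mathbb R$, $s>0$, be continuous convex functions with $h_s(0)=0$. Assume that for every $y\in D\setminus\{0\}$ the function*
$$g(y,s)=f(y)+h_s(y)-s$$
*is strictly decreasing in $s$ and has a zero $s(y)>0$. Put $F(y)=\partial h_{s(y)}(y)$ on $D\setminus\{0\}$, and let $F(0)$ be arbitrary. Then $F$ is $f$-pseudomonotone and no $y\ne0$ solves GMVI (1.1). Moreover, $s(\cdot)$ is continuous on every subset of $D\setminus\{0\}$ on which $f$ is continuous.*

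*Proof.* For $x\ne0$ and $x^*\in F(x)$, the subgradient inequality gives
$$\Phi(x,x^*;y)\le g(y,s(x))-g(x,s(x))=g(y,s(x)).$$
In particular $\Phi(x,x^*;0)\le-s(x)<0$. So $x$ is not a solution, and Definition 2.1(ii) holds for pairs containing $0$. If $x,y\ne0$ and $\Phi(x,x^*;y)\ge0$, then $s(y)\ge s(x)$, whence $\Phi(y,y^*;x)\le g(x,s(y))\le0$. The last assertion holds because $s(y)-s$ has the sign of $g(y,s)$. □

**Theorem 3.3.** *The following are equivalent.*

(a) *GMVI (1.1) is solvable for every $f$-upper sign-continuous $f$-quasimonotone $F$.*

(b) *For every $x\in D\setminus\operatorname{int}D$, the set $\partial f(x)$ has nonempty interior and $f'(x;\cdot):B\setminus\{0\}\to(-\infty,+\infty]$ is continuous.*

*Proof.* For a given $x\in D$ write $q=f'(x;\cdot)$, $C=\partial f(x)$ and $T=\operatorname{cone}(D-x)=\{q<+\infty\}$.

(b) ⇒ (a). Let $x$ be a local Minty point, put $A=F(x)$, and suppose $A\cap(-C)=\emptyset$. By (3.1), $\sigma_A+q\ge0$. It suffices to find a point $d$ where $\sigma_A$ is finite and $q$ is finite and continuous. Indeed, then $0\in\partial(\sigma_A+q)(0)=A+C$, a contradiction.

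If $x\in\operatorname{int}D$, take $d=0$. Otherwise (b) shows that $q$ is proper and lower semicontinuous, so $q=\sigma_C$. Since $C$ has interior points, we can separate $A$ from $-C$. This gives $d\ne0$ with $\sigma_A(d)\le-q(d)$. Both numbers are finite, so $d$ is as required.

(a) ⇒ (b). Fix $x\in D\setminus\operatorname{int}D$. We may assume $x=0$ and $f(0)=0$. Call a nonempty closed convex set $A\subset B^*$ *admissible* if $\sigma_A+f\ge0$ on $D$. For such $A$, apply Lemma 3.2 with $h_s=\|\cdot\|/s$ and $F(0)=A$. Since $f$ is continuous on segments in $D$, the mapping $F(y)=j(y)/s(y)$ is continuous along segments at each $y\ne0$. By Remark 2.3 and admissibility, $F$ is $f$-upper sign-continuous. Thus (a) implies that every admissible set meets $-C$. We use this four times.

First, $B^*$ is admissible, so $C\ne\emptyset$.

Second, suppose $\sigma_C(d)<w<q(d)$. The support function of $A=\{a:a(d)\le-w\}$ is finite only on $\mathbb R_+d$, and $\sigma_A(d)=-w$. So $A$ is admissible, yet it misses $-C$. Hence $q=\sigma_C$, and $q$ is lower semicontinuous.

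Third, suppose $d\in T\setminus\{0\}$ is not an algebraic interior point of $T$. Then there is $z$, linearly independent of $d$, with $d+tz\notin T$ for all $t>0$. Put $\alpha(a)=-q(d)-a(d)$ and
$$A=\{a:\ \alpha(a)\ge0,\ -\alpha(a)\,a(z)\ge1\}.$$
Then $\sigma_A$ is finite only on $\mathbb R_+d+\mathbb R_+z$, which meets $T$ in $\mathbb R_+d$. Also $\sigma_A(d)=-q(d)$, so $A$ is admissible. But $\alpha>0$ on $A$ and $\alpha\le0$ on $-C$, a contradiction. Therefore $T\setminus\{0\}$ is open and $q$ is continuous there. Off $T$, lower semicontinuity gives continuity with value $+\infty$.

Fourth, $T\ne B$ because $0\notin\operatorname{int}D$. So some $m\ne0$ is positive on $T\setminus\{0\}=\operatorname{int}T$. Every line $b+\mathbb Rm$ is then admissible, so $C+\mathbb Rm=B^*$. As $C-\mathbb R_+m\subset C$, we get $B^*=\bigcup_n(C+nm)$. By Baire's theorem, $C$ has interior points. □

**Remark 3.4.** Condition (b) holds whenever $D$ is open, for instance for $f(x)=-\log(1-\|x\|^2)$ on the unit ball. The condition on $\partial f(x)$ and the separation arguments above are close to the theory of continuous and slice-continuous convex sets [7, 4].

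We turn to upper semicontinuous mappings. The next lemma adapts the skeleton induction of [8] to noncompact values.

**Lemma 3.5.** *Let $K=D$ be a polytope and let $F$ be upper semicontinuous. For each $x\in K$ let $O_x$ be a neighborhood of $x$ in $K$, and let $U_x\supset F(x)$ be weakly open. Then some weakly continuous $\gamma:K\to B^*$ has its graph in $\bigcup_xO_x\times U_x$.*

*Proof.* Call $W\times V$ a *box* if $W$ is open in $K$, $V$ is weakly open and star-shaped, and $F(W)\subset V$. Let $U\supset F(x)$ be weakly open and let $a_0\in F(x)$. Then $V=\{a:[a_0,a]\subset U\}$ is weakly open and star-shaped, and $F(x)\subset V\subset U$. Hence $W\times V$ is a box for every small open neighborhood $W$ of $x$.

Let $d=\dim K$. We choose finite families $\mathcal B_d,\dots,\mathcal B_0$ of boxes, so that the sets $W$ of each family cover $K$. Each box of $\mathcal B_d$ is chosen inside some $O_x\times U_x$. Given $\mathcal B_i$ with $i\ge1$, take $\delta_i>0$ such that every ball of radius $3\delta_i$ in $K$ lies in one of its sets $W$. For each $x\in K$ choose a box $W_x\times V_x$ with
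$$x\in W_x\subset\{y:\|y-x\|<\delta_i\},\qquad V_x\subset\bigcap\{V:\ W\times V\in\mathcal B_i,\ x\in W\}.$$
A finite subcover gives $\mathcal B_{i-1}$.

Triangulate $K$ with mesh less than $\min_i\delta_i$. We define $\gamma$ so that, for each $i$-simplex $S$, the set $S\times\gamma(S)$ lies in a box of $\mathcal B_i$. At a vertex $y$ take any $\gamma(y)\in F(y)$.

For an $i$-simplex $S$ with $i\ge1$, choose $W\times V\in\mathcal B_i$ such that $W$ contains the ball of radius $3\delta_i$ about a point of $S$. The box $W_x\times V_x\in\mathcal B_{i-1}$ of any facet of $S$ has $x\in W$, and hence $V_x\subset V$. So $\gamma$ maps the relative boundary of $S$ into $V$. Since $V$ is star-shaped, $\gamma$ extends to $S$ with values in $V$. □

**Theorem 3.6.** *Let $f:K\to\mathbb R$ be Lipschitz and let* (P) *hold. Then GMVI (1.1) has a solution in each of the following cases:*

(i) *$F$ is upper semicontinuous;*

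(ii) *$\dim B=2$, and $F$ is upper hemicontinuous and $f$-quasimonotone.*

*Proof.* (i) Let $G(x)$ be the weakly closed set of all $a\in B^*$ such that $x$ minimizes $a+f$ on $K$. Suppose $F(x)\cap G(x)=\emptyset$ for all $x$. Let $P_1,\dots,P_r$ be the polytopes in (P), and let $L$ be the Lipschitz constant of $f$.

Fix $x$. Let $O$ be a compact neighborhood of $x$ in $K$ that meets only those faces of the $P_i$ which contain $x$. Take $y\in O$ and $a\in G(y)$. If $y\in\operatorname{bd}K$, then $y$ is a relative interior point of such a face. The function $a+f$ is affine on this face and minimal at $y$. It is therefore constant there, and $a\in G(x)$. If $y\in\operatorname{int}K$, then $\dim B<\infty$ and $\|a\|\le L$.

Put $\Gamma_O=\{a\in G(O):\|a\|\le L\}$ if $\dim B<\infty$, and $\Gamma_O=\emptyset$ otherwise. We have shown that $G(O)\subset G(x)\cup\Gamma_O$. The graph of $G$ is closed, so the sets $\Gamma_O$ are compact and their intersection over all $O$ lies in $G(x)$. Hence $\Gamma_O$ misses the closed set $F(x)$ for some $O=O_x$.

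The weakly open set $U_x=B^*\setminus(G(x)\cup\Gamma_{O_x})$ thus contains $F(x)$ and misses $G(O_x)$. Lemma 3.5 gives a weakly continuous $\gamma$ with $\gamma(y)\notin G(y)$ for all $y$. This contradicts Kakutani's fixed point theorem for $y\mapsto\operatorname{argmin}_K(\gamma(y)+f)$.

(ii) By (i) we may assume $\dim K=2$. Take $x$ and $a_n$ from Lemma 3.1. If $(a_n)$ has a bounded subsequence, we are done. Otherwise we may assume $a_n/\|a_n\|\to m$. Then $F(x)+\mathbb R_+m\subset F(x)$, and $m(y-x)\ge0$ on $K$ by (3.2). So $K_0=\{y\in K:m(y-x)=0\}$ is a vertex or an edge.

We claim that $\Phi(x,a;\cdot)\ge0$ on $K_0$ for some $a\in F(x)$. This is trivial if $K_0=\{x\}$. Otherwise, in each of the one or two directions from $x$ along $K_0$, choose $y_i\ne x$ in the neighborhood of Definition 2.4 such that $f$ is affine on $[x,y_i]$. By Remark 2.3, each closed half-plane $H_i=\{a:\Phi(x,a;y_i)\ge0\}$ meets $F(x)$. If there are two, they cover $B^*$ by convexity of $f$, so the connected set $F(x)$ meets $H_1\cap H_2$. For $a\in F(x)\cap\bigcap_iH_i$, the convex function $\Phi(x,a;\cdot)$ is nonnegative near $x$ in $K_0$, hence on $K_0$.

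Since $K$ is a polygon, $m(y-x)\ge c\operatorname{dist}(y,K_0)$ on $K$ for some $c>0$. As $f$ is Lipschitz, $x^*=a+\tau m\in F(x)$ satisfies (1.1) for large $\tau$. □

**Theorem 3.7.** *Let $F$ be monotone. Then every local Minty point solves GMVI (1.1), and hence a solution exists, in each of the following cases:*

(i) *$\operatorname{aff}D=B$ and $F$ is $f$-upper sign-continuous;*

(ii) *$K=D$ is a polytope and $F$ is upper semicontinuous.*

*Proof.* Translate the local Minty point to $0$, and take $a_n\in F(0)$ as in (3.2). For $y\in D$ and $y^*\in F(y)$,
$$f(0)-f(y)-1/n\le\langle a_n,y\rangle\le\langle y^*,y\rangle.\tag{3.3}$$
Thus $(a_n)$ is pointwise bounded on the linear span of $D$.

(i) By the uniform boundedness principle, $(a_n)$ is bounded. A weak cluster point lies in $F(0)$ and satisfies (1.1).

(ii) The span of $K$ is finite-dimensional, so a subsequence of $(a_n)$ converges on it to the restriction of some $\bar a\in B^*$. By (3.3), it suffices to show that $F(0)$ meets the weakly closed set
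$$C=\{a:\langle a-\bar a,z\rangle\ge0\ \ \forall z\in K\}.$$
If it does not, then $F(\delta K)\cap C=\emptyset$ for some $\delta\in(0,1)$. Apply Theorem 3.6(i) on $\delta K$, with $-\bar a$ in place of $f$. We get $y\in\delta K$ and $y^*\in F(y)$ with
$$\langle y^*-\bar a,z\rangle\ge\langle y^*-\bar a,y\rangle\ge0\qquad(z\in\delta K),$$
where the last inequality comes from (3.3). So $y^*\in C$, a contradiction. □

The hypothesis in (i), and its use through uniform boundedness, are analogous to the qualification condition of Attouch and Brezis [1].

**In the next three results, $f:K\to\mathbb R$ is convex and Lipschitz.** We first locate the points at which the counterexamples will be built.

**Lemma 3.8.** (i) *If $K$ is not a polytope, then $\operatorname{cone}(K-x_0)$ is not closed for some $x_0\in K$.*

(ii) *If $K$ is a polytope and* (P) *fails, then there are a side $K_0$, a point $x_0\in K_0$ and a nonzero $v\in\operatorname{cone}(K_0-x_0)$ such that*
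$$f(x_0+tv)>f(x_0)+tf'(x_0;v)\quad\text{whenever }t>0\text{ and }x_0+tv\in K_0.$$

*Proof.* (i) Suppose all these cones are closed. This property passes to finite-dimensional affine sections of $K$, so they are polytopes by Lemma 2.8. Hence $K$ is infinite-dimensional.

Take affinely independent $y_0,y_1,\ldots\in K$ and put $x_0=\sum_{n\ge0}2^{-n-1}y_n$. The closed cone $\operatorname{cone}(K-x_0)$ contains all $\pm(y_n-y_0)$, and hence their closed span $Y$. So $Y\cap(K-x_0)\cap(x_0-K)$ is absorbing in $Y$. By Baire's theorem it is the unit ball of an equivalent norm on $Y$. All its finite-dimensional sections are polytopes, contrary to Lemma 2.9.

(ii) On some side $K_0$, the function $f$ is not piecewise affine. For $M>\max_Kf$, the set $E=\{(y,t):y\in K_0,\ f(y)\le t\le M\}$ is then not a polytope. By Lemma 2.8 its cone at some point is not closed. At points with $t>f(y)$ the cone is polyhedral, so the point has the form $(x_0,f(x_0))$.

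Let $(v,w)$ belong to the closure of this cone but not to the cone. Then $v\in\operatorname{cone}(K_0-x_0)$, and $w\ge f'(x_0;v)$ because $f$ is Lipschitz. As $(v,w)$ is not in the cone, $v\ne0$ and $f(x_0+tv)>f(x_0)+tw$ for all the stated $t$. □

Each example starts from a point $x_0\in K$ and a unit vector $v$ in the closure of $\operatorname{cone}(K-x_0)$, and uses the following normalization. Translate $x_0$ to $0$. Extend $f$ to a Lipschitz convex function $\tilde f$ on $B$, and choose $p\in\partial\tilde f(0)$ with $p(v)=\tilde f'(0;v)$. Replacing $(F,f)$ by $(F+p,\,f-f(0)-p)$ changes neither $\Phi$ nor any property of $F$ that we consider. So we may assume $\tilde f\ge0$ and $\tilde f(0)=\tilde f'(0;v)=0$. Then
$$a(v)<0\ \Longrightarrow\ (x,x^*)=(0,a)\text{ does not satisfy (1.1)}.\tag{3.4}$$
Indeed, the continuous function $a+\tilde f'(0;\cdot)$ is negative at $v$, and hence somewhere on $\operatorname{cone}K$.

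Put
$$\ell=j(v),\qquad\rho(y)=\|y\|-\ell(y),\qquad\rho'(y)=j(y)-\ell\quad(y\ne0).$$
We have $\rho\ge0$ and $\langle\rho'(y),v\rangle\le0$. By strict convexity, both inequalities are strict off the ray $\mathbb R_+v$.

Finally, suppose $F$ is single-valued and norm continuous on $K\setminus\{0\}$, and $F(0)$ contains all the other values. Then $F$ is upper semicontinuous. All our upper semicontinuous examples have this form.

**Theorem 3.9.** *Let $f:K\to\mathbb R$ be convex and Lipschitz. GMVI (1.1) is solvable for every $f$-quasimonotone mapping that is*

(i) *$f$-upper sign-continuous, if and only if $\dim B=1$;*

(ii) *upper semicontinuous, if and only if* (P) *holds;*

(iii) *upper hemicontinuous, if and only if* (P) *holds and either $\dim K=1$ or $\dim B=2$.*

*In each case the counterexamples can be chosen $f$-pseudomonotone.*

*Proof.* (i) Let $x\in\operatorname{bd}K$ and $T=\operatorname{cone}(K-x)$, so that $\{0\}\ne T\ne B$. We have $|f'(x;d)|\le L\|d\|$ on $T$, and $f'(x;d)=+\infty$ off $T$. Condition (b) of Theorem 3.3 therefore makes $T\setminus\{0\}$ open and closed in $B\setminus\{0\}$, which forces $\dim B=1$. Conversely, if $\dim B=1$, then $\partial f$ is a half-line at each end point of $K$, and (b) holds.

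(ii) Sufficiency is Theorem 3.6(i). For necessity there are two cases.

*Case 1: $K$ is not a polytope.* By Lemma 3.8(i), choose $v$ in the closure of $\operatorname{cone}K$ but not in $\operatorname{cone}K$. Then $\rho>0$ on $K\setminus\{0\}$, so Lemma 3.2 applies to $h_s=\rho/s-\ell$. Put
$$F(y)=\frac{\rho'(y)}{s(y)}-\ell\quad(y\ne0),\qquad F(0)=\{a:a(v)\le-1\}.$$
The half-space $F(0)$ contains all the other values. By Lemma 3.2 and (3.4), there is no solution.

*Case 2: $K$ is a polytope and* (P) *fails.* Take $K_0$, $x_0=0$ and $v$ from Lemma 3.8(ii), and $m,e$ from (2.2). Then $m(v)=0$, and $f+\rho>0$ on $K\setminus\{0\}$. Choose $\varepsilon>0$ with $\varepsilon|\ell|\le1/2$ on $K$, and let $h_s=\rho+m/s-\varepsilon s\ell$. Then
$$g(y,s)=f(y)+\rho(y)+m(y)/s-s\,(1+\varepsilon\ell(y)).$$
So Lemma 3.2 applies, and $s(\cdot)$ is bounded above. The values $F(y)=\rho'(y)+m/s(y)-\varepsilon s(y)\ell$ satisfy, for some constant $c$,
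$$-\langle F(y),v\rangle\ge\varepsilon s(y),\qquad\langle F(y),e\rangle+c\ge1/s(y).$$
They therefore lie in the closed convex set
$$F(0)=\{a:\ a(v)\le0,\ -a(v)\,(a(e)+c)\ge\varepsilon\}.$$
On this set $a(v)<0$, so there is no solution.

(iii) Sufficiency follows from Theorem 3.6, since upper hemicontinuity and upper semicontinuity coincide on a segment. By (ii), it remains to give a counterexample when $K$ is a polytope, $\dim K\ge2$ and $\dim B\ge3$.

Take a side $K_0$, so that $\dim K_0\ge2$. Let $x_0=0$ be a vertex of $K_0$, and let $v$ point along an edge $I$ of $K_0$ issuing from $0$. Take $m,e$ from (2.2). Choose $k\in B^*$ that vanishes on $I$ and is positive on $K\setminus I$. Fix $z\in K_0\setminus I$ and scale $k$ so that $k(z)>f(z)$. Put
$$h_s=\max\{\rho+m/s,\ \ell^2-k\}.$$
On $K\setminus\{0\}$ this is nonincreasing in $s$ and at least $\max\{\rho,\ell^2-k\}>0$. So Lemma 3.2 applies. Since $g(y,s)\to-s$ as $y\to0$, we have $s(y)\to0$ as $y\to0$.

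For $y\ne0$, the set $F(y)$ is the convex hull of the gradients of the active terms in $h_{s(y)}$. Hence $F$ is upper semicontinuous off $0$. Define
$$F(0)=\{a:\ a(v)\le0,\ \ (a+k)(e)\ge0,\ \ \big((a+k)(z)\big)^2\le-a(v)\,(a+k)(e)\}.\tag{3.5}$$
This is an affine preimage of the closed convex cone $\{(\alpha,\beta,\gamma):\alpha,\beta\ge0,\ \gamma^2\le\alpha\beta\}$. It contains $-k$.

We check upper hemicontinuity at $0$. Along $I$ we have $F(tv)=2t\ell-k\to-k$. For $y\in K\setminus I$ and small $t>0$, only the first term is active at $ty$, so $F(ty)$ is the single point $a=\rho'(y)+m/s(ty)$. Since $m(v)=m(z)=0$, the numbers $a(v)<0$ and $(a+k)(z)$ do not depend on $t$, while $(a+k)(e)\to+\infty$. Hence $F(ty)\subset F(0)$ for small $t$.

Finally, let $a\in F(0)$. If $a(v)<0$, then (3.4) applies. If $a(v)=0$, then (3.5) gives $a(z)=-k(z)$, so $\Phi(0,a;z)=f(z)-k(z)<0$. Thus there is no solution.

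All these mappings, and those in Theorem 3.3, come from Lemma 3.2 and are therefore $f$-pseudomonotone. □

**Theorem 3.10.** *Let $f:K\to\mathbb R$ be convex and Lipschitz. GMVI (1.1) is solvable for every monotone mapping that is*

(i) *upper semicontinuous, if and only if $\operatorname{aff}K=B$ or $K$ is a polytope;*

(ii) *upper hemicontinuous, if and only if $\operatorname{aff}K=B$ or $\dim K=1$;*

(iii) *$f$-upper sign-continuous, if and only if $\operatorname{aff}K=B$.*

*Proof.* Sufficiency is Theorem 3.7. For necessity assume $\operatorname{aff}K\ne B$. Each example will be monotone because, for some $h:K\to\mathbb R$,
$$\langle y^*,z-y\rangle\le h(z)-h(y)\qquad(y,z\in K,\ y^*\in F(y)).\tag{3.6}$$

(i) Suppose $K$ is not a polytope.

*Case 1: $\operatorname{aff}K$ is not dense.* Choose $x_0=0$ and $v$ as in Case 1 of Theorem 3.9. Take $m\in B^*$ vanishing on $K$, and $e$ with $m(e)=1$. Then $m(v)=0$. For $y\in K\setminus\{0\}$ put
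$$\delta(y)=-\langle\rho'(y),v\rangle>0,\qquad F(y)=\rho'(y)+m/\delta(y).$$
Let $F(0)$ be the closed convex hull of these values.

We have $\langle F(y),z\rangle\le\rho(z)$ on $K$, with equality at $z=y$. This gives (3.6) with $h=\rho$. It also gives $\Phi(y,F(y);0)=-\rho(y)-f(y)<0$ for $y\ne0$. All the values lie in the closed convex set
$$\{a:\ a(v)\le0,\ -a(v)\,(a(e)+2\|e\|)\ge1\}.$$
So $a(v)<0$ on $F(0)$, and by (3.4) there is no solution.

*Case 2: $\operatorname{aff}K$ is dense.* The closed convex symmetric set $K-K$ contains no ball. By separation, there are unit vectors $u_n\in B^*$ with $|u_n|\le100^{-n}$ on $K-K$. By density, there are distinct $y_n,z_n\in K$ such that $e_n=(y_n-z_n)/\|y_n-z_n\|$ satisfies $u_n(e_n)\ge1/2$. Put $x_0=\sum_{n\ge1}2^{-n-1}(y_n+z_n)$. Then $\pm e_n\in\operatorname{cone}(K-x_0)$ for every $n$.

Let $\tilde v=\sum_{n\ge1}\pm4^{-n}e_n$, where the $n$th sign agrees with the sign of $u_n$ at the preceding partial sum. Then
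$$\|\tilde v\|\le\tfrac13,\qquad|u_n(\tilde v)|\ge4^{-n}\left(\tfrac12-\tfrac13\right).$$
Normalize with $x_0=0$ and $v=\tilde v/\|\tilde v\|$. Put $w_n=u_n/u_n(v)$ and $b_n=w_n-w_{n+1}$. We have
$$b_n(v)=0,\qquad\|b_n\|=O(4^n),\qquad\sup_K|b_n|=O(25^{-n}),\qquad w_1=\sum_{n\ge1}b_n\ \text{ on }K.$$
Hence the series $Sy=\sum_{n\ge1}4^{n+1}b_n(y)\,b_n$ converges in $B^*$, uniformly for $y\in K$. Define
$$N(y)=\big(\|y\|^2+\langle Sy,y\rangle\big)^{1/2},\qquad F(y)=\frac{\|y\|\,j(y)+Sy}{N(y)}-2w_1\quad(y\ne0).$$
Let $F(0)$ be the closed convex hull of these values.

By the Cauchy–Schwarz inequality, $\langle F(y),z\rangle\le h(z):=N(z)-2w_1(z)$ on $K$, with equality at $z=y$. This gives (3.6). The same inequality yields
$$2|w_1(y)|\le\sum_{n\ge1}2^{-n}\cdot2^{n+1}|b_n(y)|\le N(y)/\sqrt3.$$
So $\Phi(y,F(y);0)=-h(y)-f(y)<0$ for $y\ne0$. Finally $\langle F(y),v\rangle\le1-2=-1$. Thus $a(v)\le-1$ on $F(0)$, and there is no solution.

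(ii) By (i) we may assume that $K$ is a polytope with $\dim K\ge2$. Then $\dim B\ge3$. Use the example from Theorem 3.9(iii), in which now $m=0$ on $K$, and intersect the set (3.5) with $\{a:a\le\rho\text{ on }K\}$. The latter set contains $-k$ and every $\rho'(y)+\tau m$, so $F$ remains upper hemicontinuous. Now (3.6) holds with $h=\max\{\rho,\ell^2-k\}$.

(iii) Again we may assume that $K$ is a polytope. Normalize at any $x_0\in K$ and any unit $v\in\operatorname{cone}(K-x_0)$. Take $m\ne0$ vanishing on $K$, and put
$$F(y)=j(y)\quad(y\ne0),\qquad F(0)=\{-s\ell+\tau m:\ 0<s\le1,\ \tau\ge1/s\}.$$
As $\ell$ and $m$ are linearly independent, $F(0)$ is closed and convex. Inequality (3.6) holds with $h=\|\cdot\|$. The mapping is $f$-upper sign-continuous, since it is continuous off $0$ and $\sigma_{F(0)}\ge0$ on $K$. But $\Phi(y,j(y);0)<0$ for $y\ne0$, and $a(v)<0$ on $F(0)$. So there is no solution. □

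Rockafellar [11] proved that $F+N_K$ is maximal monotone when $F$ is single-valued, monotone and hemicontinuous on $K$. For closed convex values and bounded $K$, we obtain the exact range of this result.

**Corollary 3.11.** *The operator $F+N_K$ is maximal monotone for every upper semicontinuous (respectively, upper hemicontinuous) monotone $F$ on $K$ if and only if $\operatorname{aff}K=B$ or $K$ is a polytope (respectively, a segment).*

*Proof.* Assume the condition on $K$, and let $(x,x^*)$ be monotonically related to $F+N_K$. Scaling the normal vectors shows that $(x,0)$ is monotonically related to the maximal monotone operator $N_K$. So $x\in K$. Then $x$ is a local Minty point for $f=-x^*$, and Theorem 3.7 gives $x^*\in F(x)+N_K(x)$.

Conversely, a maximal monotone operator with bounded domain in a reflexive space is surjective [11]. The examples of Theorem 3.10 with $f=0$ have $0\notin F(x)+N_K(x)$ for all $x$. □

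**Remark 3.12.** We close with three comments on the scope of these results.

(i) The examples do not contradict [13, Theorem 3.2], because they lack the required compact-valued submapping near $x_0$. They show that this hypothesis cannot be replaced by upper semicontinuity, even for monotone mappings with a single unbounded value. For a concrete instance, take $f=0$ and the disc $K=\{y\in\mathbb R^3:y_1^2+(y_2-1)^2\le1,\ y_3=0\}$. Case 1 of Theorem 3.10 gives
$$F(y)=\Big(\cos\theta-1,\ \sin\theta,\ \frac1{1-\cos\theta}\Big),$$
where $\theta\in(0,\pi)$ is the polar angle of $y\ne0$, and $F(0)$ is the closed convex hull of these vectors.

(ii) The Lipschitz assumption cannot be dropped from Theorem 3.6. Let $B=\mathbb R$, $K=[0,1]$, $f(y)=-\sqrt y$, $F(y)=1/y$ for $y>0$, and $F(0)=[1,\infty)$. Then $F$ is upper semicontinuous. It is $f$-quasimonotone because $\Phi(y,1/y;z)\le0$ for $z<y$. There is no solution, since $1/y+f'(y)>0$ for $y>0$ and $\partial f(0)=\emptyset$.

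(iii) For non-Lipschitz $f$, we have characterized only the case treated in Theorem 3.3. In the other five cases Theorems 3.3 and 3.7 give sufficient conditions, and we do not claim that they are necessary.
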